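# Heavy Balls with a Slowly Vanishing Coulomb Repulsion: Nearly Global Minimization over Semialgebraic and Analytic Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge3$ and let $\phi:\mathbb R^n\to\mathbb R$ be a convex function whose set $S$ of minimizers is compact with nonempty interior. We study $N$ heavy balls with friction that move in the potential $\phi$ and are coupled by the Coulomb energy $U$, multiplied by a control $\epsilon(t)\to0$. In two settings, we prove that they minimize the nonconvex function $U$ over $S^N$ globally, up to a factor tending to 1 as $N\to\infty$.

First, let $\phi$ be semialgebraic and $\mathcal C^2$ with bounded Hessian, and let the initial state have a density. A sufficiently slow staircase control then achieves the factor $1+O(N^{-a})$, for some $a>0$, with probability arbitrarily close to 1. This holds although $U$ may have local minimizers that are worse by a fixed factor.

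Second, let $\partial S$ be analytic, let $\phi$ be a nondegenerate quadratic penalty such as $\frac12d_S^2$, and let $\epsilon(t)=c_0(1+t)^{-\alpha}$ with $1/2<\alpha\le1$. Then every trajectory converges, and for almost every initial state the factor is $1+O(N^{-1/(n-1)})$. The limit points lie on $\partial S$. Their separation, covering radius and Wasserstein distance to the equilibrium measure have the optimal order $N^{-1/(n-1)}$. We prove these estimates for all second-order critical points of the Coulomb energy on any smooth closed connected hypersurface.

**Key Words.** Heavy ball with friction, slow control, nonconvex hierarchical minimization, Fekete points, stable equilibria, equilibrium measure.

## 1. Introduction

Let $\Phi$ be a convex function with many minimizers, let $U$ be a second potential, and let $\gamma>0$. Cabot (Ref. 1) studied the system

$$(S)\qquad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))+\epsilon(t)\nabla U(x(t))=0,$$

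in which $\epsilon$ decreases to zero. The control $\epsilon$ is called slow when it is not integrable. Extending work of Attouch and Czarnecki (Ref. 2), he proved in finite dimension that a slow control drives bounded trajectories to the minimizer of $U$ over $\operatorname{argmin}\Phi$, provided $U$ is convex and this minimizer is unique.

The model that motivates Ref. 1 lies outside that theorem. It consists of $N$ heavy balls that descend the same potential $\phi$ and repel each other, so as to explore the set $S=\operatorname{argmin}\phi$. The repulsion is not convex. Cabot and Czarnecki (Ref. 3) had treated two balls on a line. On that basis, Cabot conjectured that almost every slowly controlled trajectory minimizes $U$ at least locally. Later selection theorems for (S), such as those of Ref. 4, still assume convexity.

For exploration, local minimality is not enough. We shall see that a local minimizer may leave a whole face of $S$ empty, however large $N$ is. We therefore ask whether the balls come close to the *global* minimum of $U$, and whether they recover all of $S$. For the Coulomb repulsion in $\mathbb R^n$, $n\ge3$, and a convex body $S$, we give two positive answers.

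- Theorem 4.1 concerns semialgebraic $\mathcal C^2$ potentials with bounded Hessian, so that $S$ may have edges and corners. From a random start, a sufficiently slow staircase control reaches the global minimum up to a factor $1+O(N^{-a})$, with probability as close to 1 as we wish. The lengths of the steps are not explicit.
- Corollary 5.1 concerns analytic boundaries, nondegenerate quadratic penalties, and the controls $c_0(1+t)^{-\alpha}$, $1/2<\alpha\le1$. For almost every initial state, the limit has nearly minimal energy and samples $\partial S$ at the best possible scale. Its convex hull is within $O(N^{-2/(n-1)})$ of $S$.

We do not settle Cabot's conjecture for a general $U$.

Minimizing the Coulomb energy of $N$ points is the Fekete problem or, on the sphere, the Thomson problem. Computations find a great many stable configurations, with nearly equal energies (Ref. 5). Global minimizers are well understood. They converge to the equilibrium measure (Ref. 6). Dahlberg (Ref. 7) proved their optimal separation, and Korevaar and Monterie (Ref. 8) obtained the rate $N^{-1/(n-1)}$ for their potentials. Refs. 9–10 contain related local results. These proofs compare a minimizer with distant competitors, so they do not apply to the limit of a descent method. The absence of spurious local minima was proved in Ref. 11 for a related continuum energy, without discrete particles or a constraint surface.

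The main ingredient of Corollary 5.1 is Theorem 5.2. It gives optimal estimates on every smooth closed connected hypersurface, using only the first-order and second-order optimality conditions.

Several of our tools have known sources. Averaging the second variation over a family of vector fields goes back to Lawson and Simons (Ref. 12). For random incompressible fields, the sign that we exploit also underlies the regularization effect of Ref. 13. Lemma 6.2 uses a logarithmic gradient estimate in the spirit of Cheng and Yau (Ref. 14). The passage from test functions to transport fields comes from Leblé and Serfaty (Ref. 15), and Lemma 6.3 adapts the truncation of Hess-Childs, Rosenzweig and Serfaty (Ref. 16). The perturbed Łojasiewicz argument follows Huang and Takáč (Ref. 17).

Section 2 presents the model and its limit problem, and Section 3 gives the basic properties of the trajectories. Staircase controls are treated in Section 4 and power controls in Section 5. The main proofs are in Section 6.

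## 2. The (S) System and the Fekete Problem

**2.1. Mechanical Model.** Fix $n\ge3$ and $N\ge2$, and put
$$d=n-1,\qquad s=n-2,\qquad \eta=N^{-1/d},\qquad V(y)=|y|^{-s}.$$
For a configuration $x=(x_1,\dots,x_N)$ of distinct points of $\mathbb R^n$, set
$$\Phi(x)=\sum_i\phi(x_i),\qquad U(x)=\sum_{i<j}V(x_i-x_j).$$
We always assume the following.

- (A1) $\phi$ is convex, $\nabla\phi$ is locally Lipschitz, and $\min\phi=0$.
- (A2) $S=\operatorname{argmin}\phi$ is compact with nonempty interior.

We place the origin so that $B(0,r_0)\subset S$, and write $d_S$ for the distance to $S$. Convexity gives
$$\langle y-z,\nabla\phi(y)\rangle\ge\phi(y)\ge0,\qquad y\in\mathbb R^n,\ z\in S.\tag{1}$$
Two choices of $z$, and the homogeneity of $U$, yield
$$\phi\le d_S|\nabla\phi|,\qquad \phi(y)+r_0|\nabla\phi(y)|\le\langle y,\nabla\phi(y)\rangle,\qquad \langle x,\nabla U(x)\rangle=-sU(x).\tag{2}$$

**2.2. Limit Problem.** Let $U_N^*=\min_{S^N}U$. We use the following classical facts (Ref. 6). A compact set of positive capacity carries a unique probability measure $\sigma$ that minimizes $\iint V(y-z)\,d\sigma\,d\sigma$. It is called the equilibrium measure. If $W$ is the minimum, then $V*\sigma\le W$ on $\mathbb R^n$. The minimal value of $2U/N^2$ on the set tends to $W$. Whenever configurations in the set satisfy $2U/N^2\to W$, their empirical measures converge weakly to $\sigma$. For a convex body $S$, the support of $\sigma$ is all of $\partial S$.

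We also have
$$2U_N^*/N^2\ge W-C\eta.\tag{3}$$
Indeed, spread each mass $1/N$ of a minimizer over a sphere of radius $\eta$. The resulting measure has energy at most $2U_N^*/N^2+\eta$, and it is carried by $(1+\eta/r_0)S$.

**Proposition 2.1.** If $S$ is a half-ball, then $U$ has local minimizers $x^N$ on $S^N$, with all their points on the curved face, such that $\lim U(x^N)/U_N^*>1$.

**Proof.** Translate and rescale so that the curved face $\Sigma$ is a closed half of the unit sphere. Let $x^N$ minimize $U$ on $\Sigma^N$. At this configuration,
$$\langle x_i,\nabla_iU\rangle=-\tfrac s2\sum_{j\ne i}V(x_i-x_j)<0 .$$
Hence, near $x^N$, moving the points radially out to $\Sigma$ does not increase $U$. So $x^N$ is a local minimizer on $S^N$. The equilibrium measure of $S$ is not carried by $\Sigma$, so the constant $W$ of $\Sigma$ is strictly larger than that of $S$. □

## 3. General Properties of (S)

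The energy of a trajectory is
$$E(t)=\tfrac12|\dot x(t)|^2+\Phi(x(t))+\epsilon(t)U(x(t)).$$

**Proposition 3.1.** Let $\epsilon$ be positive, nonincreasing and piecewise $\mathcal C^1$. Every initial state with distinct positions generates a unique solution of (S) on $\mathbb R_+$, without collisions. The functions $x$ and $\dot x$ are bounded, and $\dot x\in L^2$. For each $t$, the initial states sent into a given null set at time $t$ form a null set.

**Proof.** We have $\dot E=-\gamma|\dot x|^2+\dot\epsilon U$, and $E$ decreases at the jumps of $\epsilon$. Since $\phi$ is coercive and $U(x(t))\le E(0)/\epsilon(t)$, the first assertions follow. The last one holds because the solution map has a locally Lipschitz inverse. □

## 4. Case of a Staircase Control: Semialgebraic Convex Bodies

In this section, we assume:

- (B) $\phi$ is semialgebraic and of class $\mathcal C^2$, with bounded Hessian.

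For example, let $\beta(t)=t_+^3/(1+t_+)$. Every full-dimensional polytope is the set of minimizers of such a function $\sum_k\beta(\langle a_k,y\rangle-b_k)$. The half-ball corresponds to $\beta(|y|-1)+\beta(-y_n)$.

A *second-order critical point* is a critical point with positive semidefinite Hessian. The next result shows that, for intermediate values of $\epsilon$, the penalized problem has none of the bad local minimizers of Proposition 2.1.

**Proposition 4.1.** Assume (A) and (B). There are $\kappa_0,b,C>0$, depending only on $\phi$, with the following property. If $\kappa:=N\epsilon\le\kappa_0$, then every second-order critical point $x$ of $\Phi+\epsilon U$ satisfies
$$\Phi(x)\le C\kappa^b\,\epsilon U(x),\qquad \frac{2U(x)}{N^2}\le W+C\,\frac{\epsilon^{1/n}\log(1/\epsilon)}{\kappa}.\tag{4}$$

Given $0=t_0<t_1<\cdots$ tending to infinity, the associated staircase control is $\epsilon(t)=2^{-k}$ on $[t_k,t_{k+1})$.

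**Theorem 4.1.** Assume (A) and (B). There are $a,C,N_0>0$, depending only on $\phi$, with the following property. Let $N\ge N_0$, $\gamma>0$ and $\delta>0$, and let the initial state be random with an absolutely continuous law. Then there are deterministic waiting times $\tau_k=\tau_k(t_0,\dots,t_k)$ such that every staircase control with $t_{k+1}\ge t_k+\tau_k$ for all $k$ is slow and gives, with probability at least $1-\delta$,
$$\lim_{t\to\infty}\Phi(x(t))=0,\qquad \limsup_{t\to\infty}U(x(t))\le(1+CN^{-a})\,U_N^*.$$

On this event, the cluster points of the trajectory belong to $S^N$. By Section 2.2, their empirical measures approach $\sigma$ as $N\to\infty$. In particular, every part of $\partial S$ is approached. The proofs are in Sections 6.1 and 6.2.

## 5. Case of a Power Control: Optimal Exploration of a Smooth Boundary

**5.1. Convergence of the Trajectories.** We now replace (B) by the following assumptions.

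- (C1) $M=\partial S$ is a real-analytic hypersurface. Near $M$ we have $\phi=\frac12(q_+)^2$, where $q$ is $\mathcal C^\infty$, vanishes on $M$, and has nonzero gradient there.
- (C2) $\epsilon(t)=c_0(1+t)^{-\alpha}$, with $c_0>0$ and $1/2<\alpha\le1$.

When $\partial S$ is analytic, this includes $\phi=\frac12d_S^2$ and $\epsilon(t)=1/(1+t)$, the penalty and control used in the example of Ref. 1.

A *stable equilibrium* on a hypersurface $M$ is a configuration of distinct points that is a second-order critical point of the restriction of $U$ to $M^N$. Every local minimizer on $M^N$ is one.

**Theorem 5.1.** Under (A) and (C), every trajectory of (S) converges. For almost every initial state, the limit belongs to $M^N$ and is a stable equilibrium on $M$.

**5.2. Distribution of Stable Equilibria.** The next theorem needs neither convexity nor analyticity.

**Theorem 5.2.** Let $M\subset\mathbb R^n$, $n\ge3$, be a compact connected $\mathcal C^\infty$ hypersurface without boundary, with equilibrium measure $\sigma$ and minimal energy $W$. There is $C=C(M)$ such that every stable equilibrium of $N\ge2$ points on $M$ satisfies:

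- (i) $|2U(x)/N^2-W|\le CN^{-1/d}$;
- (ii) $|x_i-x_j|\ge C^{-1}N^{-1/d}$ for $i\ne j$;
- (iii) every point of $M$ is within $CN^{-1/d}$ of some $x_i$;
- (iv) for every Lipschitz function $\psi$ on $M$,
$$\Big|\frac1N\sum_i\psi(x_i)-\int\psi\,d\sigma\Big|\le C\operatorname{Lip}(\psi)\,N^{-1/d}.$$

No configurations achieve a better order in (ii), (iii) or (iv). For (ii) and (iii), compare areas. For (iv), take for $\psi$ the distance to $\{x_1,\dots,x_N\}$.

**Corollary 5.1.** Under (A) and (C), for almost every initial state, the limit $\bar x$ satisfies (i)–(iv). Moreover,
$$U(\bar x)\le\big(1+CN^{-1/(n-1)}\big)U_N^*,\qquad d_H\big(\operatorname{conv}\{\bar x_1,\dots,\bar x_N\},S\big)\le CN^{-2/(n-1)},$$
where $d_H$ is the Hausdorff distance and $C$ depends only on $S$.

**Proof.** The sets $S$ and $M$ have the same equilibrium measure, so the first bound follows from (i) and (3). For the second, let $y\in M$ maximize a linear form of norm 1 on $S$. By (iii), some $\bar x_i$ is within $C\eta$ of $y$. The form has zero tangential derivative at $y$, so its value at $\bar x_i$ is within $C\eta^2$ of the maximum. □

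For smooth convex bodies, $N^{-2/(n-1)}$ is the best order achievable by polytopes with $N$ vertices (Ref. 18).

## 6. Proof of the Main Results

### 6.1. Proof of Proposition 4.1

The Hessian of $\Phi+\epsilon U$ has blocks
$$H_{ii}=\nabla^2\phi(x_i)+\epsilon\sum_{j\ne i}\nabla^2V(x_i-x_j),\qquad H_{ij}=-\epsilon\nabla^2V(x_i-x_j).$$
Since $V$ is harmonic, $\operatorname{tr}H_{ii}\le C$. Since the Hessian is positive semidefinite, all its blocks are bounded. Thus, with $\ell=c\,\epsilon^{1/n}$ and $c$ small,
$$|x_i-x_j|\ge4\ell,\qquad \Big|\epsilon\sum_{j\ne i}\nabla^2V(x_i-x_j)\Big|\le C.\tag{5}$$
The $k$th nearest neighbor of $x_i$ is therefore at distance at least $c\ell k^{1/n}$. With the first-order condition, this gives
$$|\nabla\phi(x_i)|\le C\epsilon\sum_{j\neq i}|x_i-x_j|^{1-n}\le C\kappa^{1/n},\qquad \epsilon\sum_{j\ne i}|x_i-x_j|^{-n-1}\le C/\ell.\tag{6}$$

The Łojasiewicz inequality for semialgebraic functions and convexity give $\phi\ge c\min(d_S,d_S^m)$ for some $m\ge2$. If $\kappa_0$ is small, (2) and (6) then imply $d_S(x_i)\le C\kappa^b$, with $b=1/(n(m-1))$. Using (2) again,
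$$\Phi(x)\le C\kappa^b\langle x,\nabla\Phi(x)\rangle=C\kappa^bs\,\epsilon U(x).$$

For the second estimate, let $V_\ell$ be the potential of the uniform probability on $B(0,\ell)$. It is $\mathcal C^1$, equals $V$ outside that ball, and satisfies $0\le V_\ell\le V$ and $|\nabla V_\ell|\le C\ell^{1-n}$. Put $u=\epsilon\sum_jV_\ell(\cdot-x_j)$. Taylor's formula, (5) and (6) give
$$|\nabla u+\nabla\phi(x_i)|\le C\ell\quad\text{on }\overline B(x_i,\ell).$$

Fix $z\in S$ and set $w(y)=\langle y-z,\nabla u(y)\rangle$. By (1), $w\le C\ell$ on each of these balls. Outside them, $w$ and $\nabla u$ are harmonic and tend to 0 at infinity. By the maximum principle, $w\le C\ell$ and $|\nabla u|\le C$ on $\mathbb R^n$. Integrating along the segment from $z$ to $x_i$, we find
$$u(x_i)-u(z)\le C\int_0^1\min(1,\ell/\tau)\,d\tau\le C\ell\log(1/\ell).$$
Now integrate in $z$ against $\sigma$ and sum over $i$. Since $\int u\,d\sigma\le\kappa W$ and $\sum_iu(x_i)\ge2\epsilon U(x)$, we obtain (4). □

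### 6.2. Proof of Theorem 4.1

Put $\epsilon_k=2^{-k}$, $\kappa_k=N\epsilon_k$ and $\Psi_k=\Phi+\epsilon_kU$. Suppose that $t_0,\dots,t_k$ have been chosen, and continue the motion after $t_k$ with the constant control $\epsilon_k$.

Bounded heavy ball trajectories of a semialgebraic $\mathcal C^2$ function converge to a critical point, with vanishing velocity (Ref. 19). This applies here, because the trajectory stays away from collisions and $V$ can be modified near 0. Call the limit $\bar x^k$.

If the Hessian at a critical point has a negative eigenvalue, the linearized system has a positive eigenvalue. By the center-stable manifold theorem (Ref. 20), the states whose orbits remain near that point form a null set. Countably many such neighborhoods cover all these critical points. By Proposition 3.1, $\bar x^k$ is almost surely a second-order critical point of $\Psi_k$.

Choose $\tau_k\ge2^k$ so large that, for any $t_{k+1}\ge t_k+\tau_k$,
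$$\tfrac12|\dot x(t_{k+1})|^2+\Psi_{k+1}(x(t_{k+1}))\le\Psi_{k+1}(\bar x^k)+2^{-k}\epsilon_{k+1}$$
with probability at least $1-2^{-k-1}\delta$. The resulting control is slow, and all these inequalities hold together with probability at least $1-\delta$.

Let $Z_k=\Psi_k(\bar x^k)/\epsilon_k$, and let $k_0$ be the first index with $\kappa_k\le N^{-1/n}$. If $N_0$ is large, Proposition 4.1 applies for all $k\ge k_0$. Since the energy decreases, both $Z_{k+1}$ and the values of $E/\epsilon$ on $[t_{k+1},t_{k+2})$ are at most
$$Z_k+\Phi(\bar x^k)/\epsilon_k+2^{-k}\le(1+C\kappa_k^b)Z_k+2^{-k}.$$
Moreover, $\sum_{k\ge k_0}\kappa_k^b\le CN^{-b/n}$, and (4) gives
$$2Z_{k_0}/N^2\le(1+CN^{-b/n})\big(W+CN^{-1/n^2}\log N\big).$$
With (3), we obtain $\limsup E/\epsilon\le(1+CN^{-a})U_N^*$ for $a=b/(2n)$. Both conclusions follow. □

### 6.3. Proof of Theorem 5.1

In this subsection, constants may depend on $N$ and on the trajectory.

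*Step 1. The energy tends to zero.* Let $t_k\to\infty$ with $x(t_k)\to\bar x$, where $\bar x$ may have repeated points. As $\dot x\in L^2$, the convergence is uniform on $[t_k,t_k+1]$. Multiplying (S) by $x-\bar x$ and integrating, we find
$$\int_{t_k}^{t_k+1}\epsilon\langle\nabla U(x),x-\bar x\rangle\,dt\to0 .$$
A pair with $\bar x_i=\bar x_j$ contributes $-s\epsilon V(x_i-x_j)$ to the integrand. The other pairs contribute $o(1)$, both here and in $\epsilon U$. Hence $\int_t^{t+1}\epsilon U\to0$ as $t\to\infty$.

As in Ref. 1, consider the bounded function $h=\langle\dot x,x\rangle+\frac\gamma2|x|^2$. By (2),
$$\Phi+r_0|\nabla\Phi|\le-\dot h+|\dot x|^2+s\epsilon U.\tag{7}$$
So the time averages of $E$ tend to 0. Since $E$ is monotone, $E\to0$.

*Step 2. The balls stay apart.* Let $Z=E/\epsilon$ and $k_\epsilon=-\dot\epsilon/\epsilon^2$. The function $k_\epsilon$ is positive and nonincreasing, and
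$$\dot Z=-\gamma|\dot x|^2/\epsilon+k_\epsilon\big(\tfrac12|\dot x|^2+\Phi\big).$$
By (C1), $\phi$ and $|\nabla\phi|^2$ are comparable on bounded sets. Thus $\Phi\le C\sqrt E\,|\nabla\Phi|$, and (7) gives
$$k_\epsilon\Phi\le Ck_\epsilon\sqrt E\,\big(-\dot h+|\dot x|^2+s\epsilon Z\big).$$
The integrals of $k_\epsilon\sqrt E\,\dot h$ are bounded, because $k_\epsilon\sqrt E$ is bounded and monotone. Therefore
$$Z(t)+\gamma\int_0^t\frac{|\dot x|^2}{\epsilon}\le C+\int_0^tk_\epsilon\Phi\le C+C\int_0^t\frac{\sqrt{E(\tau)}}{1+\tau}Z(\tau)\,d\tau .$$
Gronwall's lemma and Step 1 give $Z\le t^{o(1)}$, hence $E\le t^{-\alpha+o(1)}$. A second application shows that $Z$ is bounded. It follows that $k_\epsilon\Phi$ and $|\dot x|^2/\epsilon$ are integrable, that $Z$ converges, and that $\nabla U(x(t))$ is bounded.

For small $\delta>0$, the function $L=\frac12|\dot x|^2+\Phi+\delta\langle\nabla\Phi,\dot x\rangle$ is comparable to $|\dot x|^2+|\nabla\Phi|^2$. It satisfies $\dot L\le-cL+C\epsilon^2$ almost everywhere. Thus $|\dot x|+|\nabla\Phi|=O(\epsilon)$, and $U(x(t))=Z(t)+O(\epsilon)$ converges.

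*Step 3. A stationary cluster point.* The function $p=\dot x/\epsilon$ satisfies
$$\dot p=-\gamma p-\nabla\Phi(x)/\epsilon-\nabla U(x)+k_\epsilon\epsilon p,\tag{8}$$
so it is Lipschitz. Since $\int\epsilon|p|^2<\infty=\int\epsilon$, there are $t_k\to\infty$ such that $p\to0$ uniformly on $[t_k,t_k+1]$. We may assume $x(t_k)\to\bar x\in S^N$, and the points of $\bar x$ are distinct. On these intervals, the derivative of $\nabla\Phi(x)/\epsilon$ is $O(|p|+\epsilon)$. Integrating (8), we obtain $\nabla\Phi(x(t_k))/\epsilon(t_k)\to-\nabla U(\bar x)$. With $I=\{i:\bar x_i\in M\}$, this implies
$$\nabla_iU(\bar x)=0\quad(i\notin I),\qquad \nabla_iU(\bar x)=-\lambda_i\nabla q(\bar x_i)\quad(i\in I).\tag{9}$$
By (2), $I\neq\emptyset$. A compact analytic hypersurface contains no segment, so $S$ is strictly convex. Hence $\langle\bar x_i-\bar x_j,\nabla q(\bar x_i)\rangle>0$ for $i\in I$ and $j\ne i$, and (9) forces $\lambda_i>0$. In particular, $q(x_i(t_k))/\epsilon(t_k)\to\lambda_i$.

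*Step 4. Slow and fast variables.* Let $\bar x\in S^N$ be any solution of (9). Set $Q(x)=(q(x_i))_{i\in I}$, and let $\pi$ be the nearest-point projection onto the analytic manifold $\mathcal M=\{Q=0\}$. The map $(x,v)\mapsto(\pi(x+v/\gamma),v,Q(x))$ is a local diffeomorphism at $(\bar x,0)$. For large $t$, we may therefore use the coordinates
$$a=\pi(x+\dot x/\gamma),\qquad b=(p,\zeta-\lambda),\quad\text{where }\zeta=Q(x)/\epsilon.$$
In these coordinates, $(x-a)/\epsilon$ is a smooth function of $(\epsilon,a,b)$.

Let $\mathcal N=\{|a-\bar x|\le\delta,\ |b|\le\frac12\min\lambda_i\}$, with $\delta$ small. On $\mathcal N$ we have $\nabla\Phi(x)=\epsilon DQ(x)^T\zeta$. Since $D\pi(a)DQ(a)^T=0$, system (S) becomes
$$\dot a=\epsilon\big[-\gamma^{-1}\operatorname{grad}_{\mathcal M}U(a)+\epsilon R_1\big],\qquad \dot b=B(a)b+R_0(a)+\epsilon R_2,\tag{10}$$
where
$$B(a)=\begin{pmatrix}-\gamma\,\mathrm{Id}&-DQ(a)^T\\ DQ(a)&0\end{pmatrix}.$$
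Here $R_0$ is smooth and $R_0(\bar x)=0$. The terms $R_1,R_2$ are bounded and Lipschitz in $(a,b)$, uniformly in $t$.

The eigenvalues of $B(\bar x)$ are $-\gamma$ and the roots of $\xi^2+\gamma\xi+|\nabla q(\bar x_i)|^2$, $i\in I$. All have negative real part. For a suitable scalar product, we thus have $\langle B(a)b,b\rangle\le-c\|b\|^2$ when $a$ is near $\bar x$.

*Step 5. Convergence.* Take $\bar x$ and $t_k$ from Step 3, so that $(a,b)(t_k)\to(\bar x,0)$. As long as the trajectory stays in $\mathcal N$ after $t_k$,
$$|b|\le C\big(|b(t_k)|+\delta+\epsilon(t_k)\big).$$
For small $\delta$ and large $k$, it can therefore leave $\mathcal N$ only through $|a-\bar x|=\delta$.

Put $g=|\operatorname{grad}_{\mathcal M}U(a)|$ and $H=U(a)-U(\bar x)+C_1\int_t^\infty\epsilon^3$, with $C_1$ large. By (10),
$$\dot H\le-c\,\epsilon(g+\epsilon)^2,\qquad |\dot a|\le C\epsilon(g+\epsilon).$$
We have $\int_t^\infty\epsilon^3=C\epsilon^{3-1/\alpha}$ and $3-1/\alpha>1$. The Łojasiewicz gradient inequality on $\mathcal M$ thus gives $|H|^\theta\le C(g+\epsilon)$ for some $\theta<1$. Hence $|\dot a|\le-C|H|^{-\theta}\dot H$, except at the single possible zero of $H$.

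The length of $a$ between $t_k$ and the exit time is therefore at most $C\sup|H|^{1-\theta}$. This tends to 0 as $k\to\infty$, because $U(x(t))\to U(\bar x)$ and $|x-a|=O(\epsilon)$. So there is no exit for large $k$, and $a\to\bar x$. By (10), $b\to0$. Thus $x(t)\to\bar x$.

*Step 6. Unstable limits are negligible.* Suppose that $\bar x$ solves (9) and that the Hessian of $U|_{\mathcal M}$ at $\bar x$ has a negative eigenvalue. Choose a chart $a=(a^+,a^-)$ in which the linearization of $-\gamma^{-1}\operatorname{grad}_{\mathcal M}U$ is diagonal, with entries at least $2\nu>0$ on $a^+$ and nonpositive on $a^-$.

For two solutions in $\mathcal N$, let $D_+,D_-,D_b$ be the norms of the differences of their components $a^+,a^-,b$, and let $D$ be their sum. For $t\ge T$, (10) gives
$$\dot D_+\ge\epsilon(2\nu D_+-\omega D),\qquad \dot D_-\le\epsilon\omega D,\qquad \dot D_b\le-cD_b+C(D_++D_-),$$
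where $\omega\to0$ as $\delta\to0$ and $T\to\infty$. Take $\Lambda>2C/c$, and arrange that $\omega(2+\Lambda)<\nu$. The cone $\{D_-<D_+,\ D_b<\Lambda D_+\}$ is then invariant, and $\dot D_+\ge\nu\epsilon D_+$ in it. Since $\epsilon$ is slow, two solutions whose difference is in this cone cannot both remain in $\mathcal N$.

Consequently, at each integer time $t\ge T$, the states that remain in $\mathcal N$ forever meet each translate of the $a^+$-space in at most one point. By Fubini's theorem, they form a null set.

By Step 5, a trajectory converging to a nearby solution of (9) with the same $I$ eventually remains in $\mathcal N$, since the multipliers depend continuously on the point. Countably many neighborhoods thus account for all unstable limits. By Proposition 3.1, the Hessian at the limit is positive semidefinite for almost every initial state.

Finally, suppose that such a limit has an index $i\notin I$. The corresponding diagonal block of the Hessian has zero trace, so it vanishes. The off-diagonal blocks in that row must then vanish too. This is impossible, because $\nabla^2V$ is invertible. Hence $\mathcal M=M^N$. □

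### 6.4. Proof of Theorem 5.2: Averaged Second Variation

We rescale so that $\operatorname{diam}M=1$. We have $V*\sigma=W$ on $M$ and $\sigma=\rho\,dA$, where $\rho$ is smooth and, by the Hopf lemma, positive. We use two facts on layer potentials (Ref. 21, Chapter 7). The operator $\mathcal Sm=(V*(m\,dA))|_M$ is an invertible elliptic pseudodifferential operator of order $-1$. If $m\in H^{1/2}(M)$, then $V*(m\,dA)$ is of class $H^2$ near $M$ on each side, with equal traces.

Let $x$ be a stable equilibrium, $\mu=\frac1N\sum\delta_{x_i}$, and $f=\mu-\sigma$. For $y,z\in M$ write $r=|y-z|$, and regard $V$ as the kernel $r^{-s}$. For a kernel $K$ and a measure $\nu$ on $M$, put
$$[K;\nu]=\iint_{y\ne z}K(y,z)\,d\nu(y)\,d\nu(z).$$
The first two derivatives of $V$ along the flow of a tangent field $v$ are
$$K^1_v=\langle\nabla V(y-z),v(y)-v(z)\rangle,\qquad K_v^2=\nabla^2V(y-z):(v(y)-v(z))^{\otimes2}+K^1_{D_vv},$$
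where $D_vv$ is the derivative of $v$ along itself in $\mathbb R^n$. Stability gives
$$[K^1_v;\mu]=0,\qquad [K_v^2;\mu]\ge0.\tag{11}$$
If the flow preserves $\sigma$, differentiating the identity $V*\sigma=W$ shows that $\int K_v^2(y,z)\,d\sigma(z)=0$. In that case $[K_v^2;\mu]=[K_v^2;f]$.

Let $P(y)$ be the orthogonal projection onto $T_yM$. The mean of the unit normals at $y$ and $z$ has length $1+O(r^2)$, and its scalar product with $y-z$ is $O(r^3)$. So there is an orthogonal projection $\Pi$ of rank $d$ such that
$$\Pi(y-z)=y-z,\qquad \tfrac12(P(y)+P(z))=\Pi+O(r^2).\tag{12}$$

Fix a smooth function $\omega:\mathbb R_+\to[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Set $\chi_{p,\lambda}=\omega(|\cdot-p|/\lambda)$, so that $\chi_{p,1}=1$ on $M$. For $\ell>0$, put
$$g=e^{-r^2/(2\ell^2)},\qquad J_\ell=r^{-n}\big(g\,r^2/\ell^2-1+g\big).$$
We have $-r^{-n}\le J_\ell$ and $|J_\ell|\le C\ell^{-2}V$ for all $r$. For $r\le\ell$,
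$$J_\ell\ge V/(10\ell^2),\qquad 2\ell^2J_\ell=\big(1+O(r^2/\ell^2)\big)V.\tag{13}$$

**Lemma 6.1.** Let $p\in M$, $0<\ell\le\lambda\le1$ and $\chi=\chi_{p,\lambda}$. There is a finite sum $G=\sum\mathbb EK_v^2$ such that
$$|G+2s^2\chi(y)\chi(z)J_\ell|\le C\lambda^{-2}V.\tag{14}$$
The random tangent fields $v$ preserve $\sigma$, are supported in $\operatorname{supp}\chi$, and satisfy $\mathbb E\|\nabla^jv\|_\infty^2\le C_j\ell^{-2j}$. In particular, $0\le[G;\mu]=[G;f]$.

**Proof.** Let $\psi(y)=\sqrt2\,\ell\cos(\langle\xi,y\rangle/\ell+\vartheta)$, where $\xi$ is a standard Gaussian vector and $\vartheta$ is an independent uniform phase. Then $\mathbb E\psi(y)\psi(z)=\ell^2g$. Let $\Omega$ run over the matrices $e_a\otimes e_b-e_b\otimes e_a$, $a<b$, and set
$$A=\chi P\Omega P,\qquad Y=\rho^{-1}\operatorname{div}_M(\rho A),\qquad v=\rho^{-1}\operatorname{div}_M(\rho\psi A)=A\nabla\psi+\psi Y.$$
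Since $A$ is skew, $\operatorname{div}_M(\rho v)=0$. The support property and the derivative bounds are immediate.

Write $\tilde F=F(y)-F(z)$, $\bar F=\frac12(F(y)+F(z))$ and $w=y-z$. Then
$$\tilde v=\bar A\,\widetilde{\nabla\psi}+\tilde A\,\overline{\nabla\psi}+\bar Y\tilde\psi+\tilde Y\bar\psi .$$
The last three terms are $O(r/\lambda)$ in mean square. Differentiating the covariance of $\psi$, we see that $\widetilde{\nabla\psi}$ is uncorrelated with $\overline{\nabla\psi}$ and with $\tilde\psi$, and that
$$\mathbb E\,\bar\psi\,\widetilde{\nabla\psi}=-gw,\qquad \mathbb E\,(\widetilde{\nabla\psi})^{\otimes2}=2(1-g)\mathrm{Id}+2g\ell^{-2}w\otimes w.$$
Moreover, $\tilde Y=O(r/\lambda^2)$. By (12), $\bar A=\bar\chi\,\Pi\Omega\Pi+O(r^2/\lambda^2)$, and $\bar\chi^2=\chi(y)\chi(z)+O(r^2/\lambda^2)$. For symmetric $T$, we have $\sum_\Omega\Omega T\Omega^T=(\operatorname{tr}T)\mathrm{Id}-T$. Since $d-1=s$, these facts give
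$$\sum_\Omega\mathbb E\,\tilde v^{\otimes2}=2\chi(y)\chi(z)\big[s(1-g)\Pi+g\ell^{-2}(r^2\Pi-w\otimes w)\big]+O(r^2/\lambda^2).$$
Contracting with $\nabla^2V=sr^{-n}(n\,w\otimes w/r^2-\mathrm{Id})$ yields $-2s^2\chi(y)\chi(z)J_\ell+O(\lambda^{-2}V)$.

Finally, $\mathbb E D_vv$ is a sum of contractions, with constant coefficients, of $A\otimes\nabla A$, $A\otimes Y$ and $\ell^2Y\otimes\nabla Y$. The term $\nabla^2\psi\otimes\nabla\psi$ does not contribute, because it has mean zero. Thus $\mathbb ED_vv$ is $C\lambda^{-2}$-Lipschitz, and its contribution to $G$ is $O(\lambda^{-2}V)$. □

### 6.5. Proof of Theorem 5.2: Macroscopic Scale

We first need a rigidity result for continuous charge distributions.

**Lemma 6.2.** Let $m\in H^{1/2}(M)$ be a probability density and let $h=V*(m\,dA)$. If $m\nabla_Mh=0$ almost everywhere on $M$, then $m=\rho$.

**Proof.** It suffices to show that $h$ is constant on $M$, since $m\,dA-\sigma$ then has zero energy. Constants in this proof may depend on $m$.

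*Step 1. Equation for the tangential derivatives.* Identify a thin neighborhood of $M$ with $\mathcal T=M\times(-t_0,t_0)$, where $t$ is the signed distance. Give $\mathcal T$ the product measure. The Euclidean Dirichlet integrand becomes a uniformly elliptic form $a$, which is the sum of a purely tangential form and of $a_0\,\partial_t\otimes\partial_t$, with $a_0=1$ at $t=0$. For $\zeta\in H_0^1(\mathcal T)$,
$$\int a(\nabla h,\nabla\zeta)=c_n\int_Mm\zeta\,dA .$$
Call $\zeta$ *admissible* if $m\zeta=0$ almost everywhere on $M$.

Since $d\ge2$, there are finitely many smooth area-preserving fields $X_k$ that span each tangent space of $M$. Let $X$ be one of them, extended independently of $t$. Then $Xh\in H^1(\mathcal T)$, and its trace vanishes where $m>0$. We claim that, for admissible $\zeta$,
$$\int a(\nabla h,\nabla\zeta)=0,\qquad \int a(\nabla Xh,\nabla\zeta)=-\int\langle F,\nabla\zeta\rangle,\tag{15}$$
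where $F=(\mathcal L_Xa)\nabla h$. Differentiating the equation of $h$ along $X$ gives the second identity, up to a multiple of the duality product $\langle m,X\zeta\rangle$ between $H^{1/2}$ and $H^{-1/2}$. Let $\varphi_\tau$ be the flow of $X$. If $\zeta\ge0$, the $\mathcal C^1$ function $\tau\mapsto\int_Mm\,(\zeta\circ\varphi_\tau)\,dA$ is nonnegative and vanishes at 0. Its derivative $\langle m,X\zeta\rangle$ therefore vanishes. Splitting $\zeta$ into its positive and negative parts proves the claim.

Since $Xa_0=O(|t|)$, we also have
$$|F|\le C\big(|\nabla_Mh|+|t||\nabla h|\big).\tag{16}$$

*Step 2. The tangential gradient is bounded.* Off $M$, the function $h$ is positive and harmonic, so $|t||\nabla h|\le Ch$. For all large $L$, the functions $(\pm Xh-L)_+$ are admissible, and (15) gives
$$\int_{|Xh|>L}|\nabla Xh|^2\le C\int_{|Xh|>L}|F|^2 .$$
Suppose that $F\in L^p$, $p\ge2$. The Sobolev inequality and Stampacchia's level-set lemma (Ref. 22) give $Xh\in L^\infty$ if $p>n$. If $p\le n$, they give $Xh\in L^{p'}$ whenever $1/p'>1/p-1/n$. The integrals $\int_Mh(\cdot,t)\,dA$ are bounded, so the Poincaré inequality on each slice transfers the integrability of $\nabla_Mh$ to $h$. By (16), it passes to $F$.

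Starting from $p=2$, we reach $\nabla_Mh\in L^\infty$ in finitely many steps. Thus $h|_M$ is Lipschitz, and its harmonic extension $h$ is $\frac12$-Hölder continuous near $M$.

*Step 3. A logarithmic estimate.* Suppose that $h$ is not constant on $M$. By the maximum principle, $u_0=\max_Mh-h$ is positive off $M$. For $0<\delta\le1$, put
$$u=u_0+\delta,\qquad q_k=X_ku/u,\qquad Q=\max(1,\max_k|q_k|).$$
Each $q=q_k$ belongs to $H^1\cap L^\infty$, and its trace vanishes where $m>0$. Since $|t||\nabla u|\le Cu$, (16) gives $|F|\le CuQ$. For bounded admissible $\zeta$, test the two identities (15) with $\zeta Xu$ and $\zeta u$ respectively, and subtract. We obtain
$$\Big|\int u^2a(\nabla q,\nabla\zeta)\Big|\le C\int uQ\big(u|\nabla\zeta|+|\zeta||\nabla u|\big).\tag{17}$$

Fix a cutoff $\beta(t)$ equal to 1 near 0. For an integer $j\ge1$, set
$$Z_j=\int\beta^2u^2Q^{2j},\qquad D=\int\beta^2u^2|\nabla(q^j)|^2,\qquad H=\int\beta^2q^{2j}|\nabla u|^2 .$$
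On the support of $\beta'$, the function $u$ is bounded below independently of $\delta$. Terms containing $\beta'$ are therefore at most $C^j$, with $C$ independent of $j$ and $\delta$.

The first identity in (15), tested with $u\beta^2q^{2j}$, gives $H\le CD+C^j$. Inequality (17) with $\zeta=\beta^2q^{2j-1}$ gives
$$D/j\le C\sqrt{Z_j}\,\big(\sqrt D+\sqrt H\big)+C^j .$$
Hence $H\le Cj^2Z_j+C^j$. Since $u|q|\le C|\nabla u|$, summing over $k$ gives $Z_{j+1}\le Cj^2Z_j+C^j$. As $Z_1\le C$, we conclude that $Z_j\le(Cj)^{2j}$. Therefore
$$\int\beta^2|\nabla_M(u^{1/j})|^{2j}\le C^{2j}.$$

Take $\delta=e^{-j}$, with $j$ large. For some $t_j\in(0,e^{-j})$, the gradient of $u^{1/j}(\cdot,t_j)$ is bounded in $L^{2j}(M)$, independently of $j$. By Morrey's inequality, these functions are uniformly $\frac12$-Hölder continuous. At a point $y\in M$ with $u_0(y)=0$, their upper limit is at most $e^{-1/2}$, by Step 2. At a point $z\in M$ with $u_0(z)>0$, they tend to 1. The nonempty sets $\{u_0=0\}$ and $\{u_0>0\}$ of $M$ are thus at a positive distance from each other. This contradicts connectedness. □

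**Claim 6.1.** We have $[V;\mu]\le C$. Moreover, $[V;\mu]\to W$ as $N\to\infty$, uniformly over stable equilibria.

**Proof.** Lemma 6.1 with $\lambda=1$ gives $[J_\ell;\mu]\le C[V;\mu]$ for all $\ell\le1$. By (13),
$$[V1_{r\le\ell};\mu]\le C\ell^2[V;\mu]+10\,[(\ell/r)^2V1_{r>\ell};\mu].\tag{18}$$
Fixing a small $\ell$ proves the bound.

Now let $\mu\to\mu_\infty$ weakly along a sequence with $N\to\infty$. The measure $\mu_\infty$ has finite energy. By (18) and dominated convergence, $\limsup_N[V1_{r\le\ell};\mu]\to0$ as $\ell\to0$. Hence $[K;\mu]\to[K;\mu_\infty]$ whenever $K$ is continuous off the diagonal and $|K|\le CV$. In particular,
$$[K_v^1;\mu_\infty]=0,\qquad \sup_{\ell\le1}[J_\ell;\mu_\infty]<\infty.\tag{19}$$
It remains to prove that $\mu_\infty=\sigma$. Define
$$\Gamma_\ell(r)=\int_r^\infty\big(1-e^{-\tau^2/(2\ell^2)}\big)\tau^{1-n}d\tau=c\int_0^\infty e^{-ar^2}\Big[a^{s/2}-\Big(a-\frac1{2\ell^2}\Big)_+^{s/2}\Big]\frac{da}a .$$
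Viewed as a radial function on $\mathbb R^n$, it satisfies $-\operatorname{tr}(\Pi\nabla^2\Gamma_\ell)=J_\ell$ and $|\nabla^2\Gamma_\ell|\le Cr^{-n}$. Let $Y_k=Pe_k$. By (12), the symmetric part of $P(y)P(z)$ is $\Pi+O(r^2)$. Therefore, uniformly in $\ell$,
$$\sum_kY_k^yY_k^z\,\Gamma_\ell(|y-z|)=J_\ell+O(V).$$
Let $T_k$ be the distribution $\zeta\mapsto\int Y_k\zeta\,d\mu_\infty$ on $\mathbb R^n$. Integrate the last identity against $\mu_\infty\otimes\mu_\infty$. Fubini's theorem applies to the Gaussian representation, because its absolute integral is $O(\ell^{-2}V)$. Each Gaussian is positive definite, and its weight increases as $\ell\downarrow0$. By (19) and monotone convergence,
$$\int|\widehat{T_k}(\xi)|^2|\xi|^{-2}\,d\xi<\infty .$$
Thus $\mu_\infty$ and the $T_k$ belong to $H^{-1}(\mathbb R^n)$. By the trace extension theorem, $\mu_\infty$ and its first derivatives along $M$ belong to $H^{-1/2}(M)$. Hence $\mu_\infty=m\,dA$ with $m\in H^{1/2}(M)$.

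The identity $[K^1_v;m\,dA]=2\int m\langle v,\nabla_M\mathcal Sm\rangle\,dA$ holds for smooth $m$, and extends to $H^{1/2}$ by continuity. So (19) and Lemma 6.2 give $m=\rho$. □

### 6.6. Proof of Theorem 5.2: Microscopic Scale

For a kernel on $M\times M$ that is smooth off the diagonal, put
$$\|K\|=\max_{j\le4n}\ \sup\ r^{s+j}|\nabla^jK|.$$

**Lemma 6.3.** For every continuous $\chi:M\to[0,1]$,
$$|[K;\chi f]|\le C\|K\|\big([V;\chi f]+C\eta\,(\mu+\sigma)(\chi)\big).$$

**Proof.** Write $V=c\int_0^\infty\tau^{-s-1}e^{-r/\tau}d\tau$, and let $V^\eta$ be the part with $\tau<\eta$. Then $V^\eta\ge cV1_{r\le2\eta}$ and $\int V^\eta d\sigma(z)\le C\eta$. On the diagonal, $V-V^\eta=C\eta^{-s}=CN\eta$. Set
$$\mathcal Q(\tau)=\iint e^{-r/\tau}\,d(\chi f)\,d(\chi f)\ge0,$$
with the diagonal included. Expanding $f=\mu-\sigma$ in the terms with $V^\eta$, we find
$$\int_\eta^\infty\tau^{-s-1}\mathcal Q(\tau)\,d\tau+[V1_{r\le2\eta};\chi(\mu+\sigma)]\le C\big([V;\chi f]+C\eta(\mu+\sigma)(\chi)\big).$$

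Now decompose $K=K\omega(r/\eta)+\int_\eta^1K_\tau\,d\tau/\tau$, where $K_\tau=-K\,(r/\tau)\,\omega'(r/\tau)$. The first part is controlled by the second term on the left. It remains to show that $|[K_\tau;\chi f]|\le C\|K\|\tau^{-s}\mathcal Q(\tau)$.

Extend $K_\tau$ to $\mathbb R^n\times\mathbb R^n$ along the normals, with a cutoff at distance $c\tau$ from $M$, and dilate by $1/\tau$. The new kernel is supported within a bounded distance of the diagonal. Its derivatives up to order $4n$ are bounded by $C\|K\|\tau^{-s}$. Apply $(1-\Delta)^n$ in each variable and use Schur's test. This bounds the kernel as a bilinear form on $H^{-2n}(\mathbb R^n)$, hence on $H^{-(n+1)/2}(\mathbb R^n)$. The Fourier transform of $e^{-|y|}$ is $c(1+|\xi|^2)^{-(n+1)/2}$, so the squared norm of the dilated measure in the latter space is $C\mathcal Q(\tau)$. □

For $\eta\le R\le1$, let $\Theta(R)$ be the least number $\Theta\ge\eta$ such that
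$$|[K;f]|\le\Theta\lambda^d\|K\|$$
for all $p\in M$, all $\lambda\ge R$, and all $K$ vanishing outside $\overline B(p,\lambda)^2$. This number is finite, and $\Theta(R')\le(R/R')^d\Theta(R)$ for $R'\le R$. Since $[V;f]=[V;\mu]-W$, Lemma 6.3 and Claim 6.1 show that $\Theta(1)$ is bounded and tends to 0 as $N\to\infty$.

Our goal is $\Theta(\eta)\le C\eta$. In Steps 1 to 3, we fix $R$, write $\Theta=\Theta(R)$, and let $R\le\lambda\le1$.

A *bump of scale* $\lambda$ is a smooth function or field, supported in a ball of radius $C\lambda$, whose derivatives of each order $j\ge0$ are bounded by $C_j\lambda^{-j}$. Each estimate below uses only finitely many of these bounds.

A smooth kernel is *remote at scale* $\lambda$ if it vanishes on the diagonal and is a sum of terms $\lambda_k^{-d}\Psi_k(y,z)$ and of their transposes. Here $\lambda_k=2^k\lambda\le1$, and $\Psi_k$ is a bump of scale $\lambda$ in $y$ and of scale $\lambda_k$ in $z$, with the corresponding bounds on mixed derivatives. Suppose that $|f(\psi)|\le C\beta(\lambda')$ for bumps of every scale $\lambda'\ge\lambda$. Applying this in each variable, we get, for remote $K$,
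$$|[K;f]|\le C\beta(\lambda)\sum_k\lambda_k^{-d}\beta(\lambda_k).\tag{20}$$

*Step 1. A rough bound.* If $\psi$ is a bump of scale $\lambda$, then $\|\psi\otimes\psi\|\le C\lambda^s$. Restoring the diagonal gives
$$f(\psi)^2\le C\Theta\lambda^{2d-1}+\eta^d\mu(\psi^2).$$
Apply this first to a cutoff $\chi$ of scale $\lambda$ that equals 1 on $\operatorname{supp}\psi$. Using $\mu(\chi^2)\le\mu(\chi)\le C\lambda^d+|f(\chi)|$ and $\eta\le\min(\Theta,\lambda)$, we find $\eta^d\mu(\chi)\le C\Theta\lambda^{2d-1}$. Hence $|f(\psi)|\le C\Theta^{1/2}\lambda^{d-1/2}$.

Let $v$ be a bump field of scale $\lambda$. The kernel $K_v^1\omega(r/\lambda)$ has norm at most $C/\lambda$, and it vanishes unless both variables lie in a ball of radius $C\lambda$. The rest of $K_v^1$ is remote. By (20),
$$|[K_v^1;f]|\le C\Theta\lambda^{d-1}.\tag{21}$$

*Step 2. The first-order condition improves the bound.* For smooth $\psi$, the function $\theta=\mathcal S^{-1}(\psi-\sigma(\psi))$ has zero integral, because $\mathcal S$ is symmetric and $\mathcal S\rho=W$. Put $v=-\rho^{-1}\nabla_M\Delta_M^{-1}\theta$. Differentiating the potential of $\sigma$ transported by the flow of $v$, we get
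$$\int K_v^1(\cdot,z)\,d\sigma(z)=-\mathcal S\operatorname{div}_M(\rho v)=\psi-\sigma(\psi).$$
Thus (11) becomes
$$2f(\psi)=-[K_v^1;f].\tag{22}$$
The map $\psi\mapsto v$ is a pseudodifferential operator of order 0. If $\psi$ is a bump of scale $\lambda$ centered at $p$, the standard symbol and kernel estimates give
$$|\nabla^jv(y)|\le C_j\lambda^d(\lambda+|y-p|)^{-d-j}.$$
Hence $v=\sum_k2^{-kd}v_k$, where $v_k$ is a bump of scale $2^k\lambda\le1$. Summing (21) over $k$, we obtain
$$|f(\psi)|\le C\Theta\lambda^{d-1}.\tag{23}$$
By (20), remote kernels now satisfy $|[K;f]|\le C\Theta^2\lambda^{d-2}$.

*Step 3. The second-order condition controls the local energy.* Let $0<\delta<1/2$, $\ell=\delta\lambda$ and $\chi=\chi_{p,\lambda}$. Take $G$ from Lemma 6.1, and put
$$K=\ell^2G+s^2(\chi\otimes\chi)V,\qquad K'=K\,\omega\big(r/(\delta\ell)\big).$$
Since $[G;f]\ge0$, we have $s^2[V;\chi f]\le[K;f]$.

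By (13) and (14), $|K'|\le C\delta^2r^{-s}$. The fields $\ell v$ and $\ell^2D_vv$ of Lemma 6.1 have $j$th derivatives of size $\ell^{1-j}$. So $|\nabla^jK'|\le C_jr^{-s-j}$ for all $j$, with constants independent of $\delta$. Interpolating between the orders 0 and $8n$, on balls of radius $cr$ in $M\times M$, gives $\|K'\|\le C\delta$. The kernel $K'$ vanishes outside $\overline B(p,4\lambda)^2$.

The kernel $K-K'$ vanishes for $r\le\delta^2\lambda$. Each of its terms has one variable in $\operatorname{supp}\chi$ and has size at most $C_\delta\lambda r^{-d}$, with the corresponding derivative bounds. It is therefore $C_\delta\lambda$ times a remote kernel. Altogether,
$$[V;\chi f]\le C\delta\,\Theta\lambda^d+C_\delta\Theta^2\lambda^{d-1}.$$
By (23), $(\mu+\sigma)(\chi)\le C\lambda^d+C\Theta\lambda^{d-1}$. Insert these two bounds in Lemma 6.3, and recall that $\chi=1$ on $\overline B(p,\lambda)$ and that $\eta\le\Theta$. We get $\Theta\le C\eta+C\delta\Theta+C_\delta\Theta^2/R$. Fixing $\delta$ small, we conclude that
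$$\Theta(R)\le C_1\eta+C_1\Theta(R)^2/R,\qquad\eta\le R\le1,\tag{24}$$
for some $C_1\ge1$.

*Step 4. Iteration.* If $\Theta(R)\le R/(2C_1)$, then (24) gives $\Theta(R)\le2C_1\eta$. If also $R\ge2^{d+3}C_1^2\eta$, then
$$\Theta(R/2)\le2^{d+1}C_1\eta\le R/(4C_1),$$
so the hypothesis holds again at $R/2$. For large $N$, it holds at $R=1$. We thus reach a scale comparable to $\eta$, and obtain
$$\Theta(\eta)\le C\eta.\tag{25}$$
For the finitely many remaining values of $N$, (25) follows from $\Theta(1)\le C$.

*Step 5. Proof of (i), (ii), (iii).* Taking $K=V$ gives (i). By (23) and (25), bumps of scale $\lambda\in[\eta,1]$ satisfy
$$|f(\psi)|\le C\eta\lambda^{d-1}.\tag{26}$$
If $B(p,2\lambda)$ contains no $x_i$, then $c\lambda^d\le|f(\chi_{p,\lambda})|\le C\eta\lambda^{d-1}$. This proves (iii).

For $\chi=\chi_{x_i,\eta}$, (26) gives $\mu(\chi)\le C\eta^d$. By (25),
$$[V;\chi\mu]\le[V;\chi f]+C\eta\mu(\chi)\le C\eta^{d+1}.$$
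If $0<|x_i-x_j|\le\eta$, the left side is at least $\eta^{2d}|x_i-x_j|^{-s}$. This proves (ii).

*Step 6. Proof of (iv).* Let $\operatorname{Lip}(\psi)\le1$. Subtract a constant and smooth $\psi$ at scale $\eta$, which changes $f(\psi)$ by $O(\eta)$. The field $v$ in (22) then satisfies $\|v\|_{H^j}\le C_j\eta^{1-j}$ for $j\ge1$.

Let $\lambda_k=2^k\eta$ and $v^0=v$. For $k\ge1$, let $v^k$ be the componentwise projection of $v$ on the eigenspaces of $-\Delta_M$ with eigenvalue at most $\lambda_k^{-2}$. Put $w^k=v^k-v^{k+1}$. Then $\|v^k\|_{H^j}\le C_j\lambda_k^{1-j}$ for $j\ge1$, and $w^k$ satisfies the same bound for $j\ge0$.

Cover $M$ by balls $B_p$ of radius $C\lambda_k$, centered at the points $p$ of a maximal $\lambda_k$-separated set. Let $a_{k,p}$ be the largest supremum on $B_p$ of the quantities $\lambda_k^{j-1}|\nabla^jv^k|$, $j\ge1$, and $\lambda_k^{j-1}|\nabla^jw^k|$, $j\ge0$, up to a large fixed order. The rescaled Sobolev embedding and the Cauchy–Schwarz inequality give
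$$\sum_p\lambda_k^d\,a_{k,p}\le C.$$

Decompose $K_v^1=\sum_k\vartheta_kK_v^1$, with $\vartheta_0=\omega(r/\eta)$ and $\vartheta_k=\omega(r/\lambda_k)-\omega(r/\lambda_{k-1})$. Only scales $\lambda_k\le2$ occur. By (ii), the term $k=0$ contributes at most $C\eta^{d+1}\sum_pa_{0,p}\le C\eta$ to $[K^1_v;f]$.

For $k\ge1$, write $v=v^k+\sum_{i<k}w^i$ and use partitions of unity.

- The kernel $\vartheta_kK^1_{v^k}$ is a sum over $p$ of $a_{k,p}\lambda_k^{1-d}$ times a bump of scale $\lambda_k$ in both variables.
- The kernel $\vartheta_kK^1_{w^i}$ is a sum over $p$ of $a_{i,p}\lambda_i\lambda_k^{-d}$ times a bump of scales $\lambda_i$ and $\lambda_k$, together with the transposed terms.

By (26), each of these $k+1$ kernels contributes at most $C\eta^2/\lambda_k$. Therefore (22) gives
$$|f(\psi)|\le C\eta\sum_{k\ge0}(k+1)2^{-k}\le C\eta .\qquad\square$$
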